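# A Short Proof of the Asymptotic Normality of the Pearson Correlation between Two Weakly Dependent Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Schwartzman and Davenport proved that the sample correlation of two stationary lattice fields is asymptotically normal on regularly growing domains, under $(BL,\theta)$-dependence and finite fourth moments. Their argument rests on a central limit theorem that is proved by blocking. We give a short, self-contained proof under the same assumptions. An algebraic identity reduces the sample correlation to the mean of one scalar field. An estimate at a single grid point, uniform over all domains, then shows that the characteristic function of this mean nearly solves the Gaussian differential equation. The proof uses no blocks, no comparison with independent variables and no earlier central limit theorem. The shape of the domain enters only in identifying the limiting variance.

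## 1 Introduction

The Pearson correlation $\hat\rho$ is the usual summary of association between two time series, images or spatial maps. Neighboring observations in such data are dependent, so inference on the population correlation $\rho$ needs a limit theorem for random fields. Qin et al. (2026, Theorem 1) obtained one on $\mathbb Z^d$ under $(BL,\theta)$-dependence. It requires only fourth moments, places no rate on the dependence coefficients, and allows non-rectangular domains.

Their proof applies the delta method to a vector of three sample moments. Most of the difficulty lies in the central limit theorem (CLT) for that vector, which they take from Bulinski and Shashkin (2007, Chapter 3, Theorem 1.12 and Corollary 1.13). This CLT descends from Newman (1980) and Bulinski and Vronski (1996) and is proved by blocking. The domain is approximated by separated blocks, the remainder is discarded, and the block sums are compared with independent variables. Qin et al. must also revisit that proof, because their definition allows finitely many dependence coefficients to be infinite.

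The method of Stein (1972) offers another route. Tikhomirov (1980) expressed it as a differential equation for the characteristic function, and Bolthausen (1982) used it to avoid blocking for mixing fields. Bolthausen's proof is the closest model for ours. It lets a neighborhood radius grow with the domain and bounds a fourfold sum of covariances, using a rate of mixing. Doukhan et al. (2005, Proposition 7.1) adapted it to Lipschitz covariance inequalities, for bounded fields with exponentially decaying coefficients. Bulinski and Suquet (2001) and Bulinski and Shashkin (2007) also used Stein's method to bound the error of normal approximation under inequalities of this type.

This paper simplifies the proof in two ways.

First, we prove the required CLT from an estimate at one grid point. The differential equation and the split into near and far terms are those of Stein, Tikhomirov and Bolthausen. The simplification is to keep the radius fixed, let the frequency tend to zero, and work uniformly over all finite sets. The fourfold sum is then replaced by a single covariance. There is no radius to tune, and boundary points need no separate treatment.

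Second, we replace the multivariate CLT and the delta method by completing a square. The resulting identity also yields the zero-correlation theorem of Qin et al., which has weaker assumptions.

Section 2 sets out the definitions, the scalar CLT and the assumptions. Section 3 states the results for $\hat\rho$, and Section 4 compares the proofs. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $X$ and $Y$ be real-valued random fields on $\mathbb Z^d$, observed on a finite set $U_n$ with $N=|U_n|$ points. A bar denotes an average over $U_n$. The sample correlation is
$$
\hat\rho=\frac{\overline{XY}-\bar X\,\bar Y}{\sqrt{\big(\overline{X^2}-\bar X^2\big)\big(\overline{Y^2}-\bar Y^2\big)}},
$$
with $\hat\rho=0$ if the denominator vanishes. We write $\tilde X$ and $\tilde Y$ for the fields standardized to have mean $0$ and variance $1$, so that $\rho=E[\tilde X_0\tilde Y_0]$.

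Distances in $\mathbb Z^d$ are measured in the sup-norm, and Lipschitz constants refer to the $\ell^1$-norm. For a field $V$ and a finite set $I$, let $V_I=(V_s)_{s\in I}$. For real $\xi$ and complex $\eta$, let $\operatorname{Cov}(\xi,\eta)=E[(\xi-E\xi)\eta]$. The map $c_M(x)=\max\{-M,\min(x,M)\}$ clips at level $M$.

### 2.2 Weak law of large numbers for the sample mean

Let $V$ be a real-valued, stationary, square-integrable field, and put $\gamma_k=\operatorname{Cov}(V_0,V_k)$. We say that $V$ has *summable covariance* if $\sum_k|\gamma_k|<\infty$, and *vanishing covariance* if $\gamma_k\to0$ as $\|k\|_\infty\to\infty$. In the first case, $\operatorname{Var}(\bar V)=N^{-2}\sum_{s,t\in U_n}\gamma_{t-s}\le N^{-1}\sum_k|\gamma_k|$, so Chebyshev's inequality gives
$$
\bar V=EV_0+O_p(N^{-1/2}).\tag{1}
$$

### 2.3 Central limit theorem for the sample mean

**Definition 1** (Regular growth). Let $\delta U$ be the set of grid points at distance exactly $1$ from $U$. Finite sets $U_n$ are *regularly growing* if $|U_n|\to\infty$ and $|\delta U_n|/|U_n|\to0$.

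**Definition 2** ($(BL,\theta)$-dependence). An $\mathbb R^p$-valued field $V$ is $(BL,\theta)$ if there are $\theta_r\in[0,\infty]$, $r\ge1$, with $\theta_r\downarrow0$ and
$$
|\operatorname{Cov}(f(V_I),g(V_J))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\,(|I|\wedge|J|)\,\theta_r\tag{2}
$$
for all finite $I,J$ at distance at least $r$ and all bounded real Lipschitz functions $f,g$.

As in Qin et al. (2026), finitely many $\theta_r$ may be infinite.

In the rest of this subsection, $V$ is real-valued, strictly stationary, centered, square-integrable and $(BL,\theta)$. For finite $A\subset\mathbb Z^d$, put
$$
S_A=\sum_{s\in A}V_s,\qquad\varphi_A(u)=Ee^{iuS_A}.
$$
Every supremum over $A$ runs over all finite subsets of $\mathbb Z^d$.

The first lemma collects known facts (see Bulinski and Shashkin, 2006, Section 1, and Qin et al., 2026, Appendix A.1). We include its proof.

**Lemma 1.** *Inequality (2) holds for all real Lipschitz $f$ and complex Lipschitz $g$, bounded or not. Moreover, $V$ has summable covariance.*

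At low frequency, $e^{iuS_A}$ is almost unaffected by any fixed collection of grid points. This gives the next lemma, a form of the mixing idea of Rényi (1958).

**Lemma 2.** *For each $k\in\mathbb Z^d$, $\ \sup_A|\operatorname{Cov}(V_0V_k,e^{iuS_A})|\to0$ as $u\to0$.*

For a Gaussian field, integration by parts gives $E[V_0e^{iuS_A}]=iu\,E[V_0S_A]\,\varphi_A(u)$. The main estimate says that $V$ satisfies this relation up to $o(u)$, whatever the set $A$.

**Lemma 3** (One-point estimate). *For $u\ne0$, let*
$$
R_A(u)=\frac{E[V_0e^{iuS_A}]}{iu}-E[V_0S_A]\,\varphi_A(u).
$$
*Then $\sup_A|R_A(u)|\to0$ as $u\to0$.*

Summing this estimate over the domain gives the CLT.

**Proposition 1.** *If $|U_n|\to\infty$ and $\operatorname{Var}(S_{U_n})/|U_n|\to\tau^2$, then*
$$
S_{U_n}/\sqrt{|U_n|}\xrightarrow{d}\mathcal N(0,\tau^2).
$$
*For regularly growing $U_n$, the variance condition holds with $\tau^2=\sum_k\gamma_k$.*

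These four results are proved in Appendix A.1.

### 2.4 Assumptions

The assumptions and their numbering are those of Qin et al. (2026).

**Assumption 1.** The bivariate field $(X,Y)$ is strictly stationary.

**Assumption 2.** $X_0$ and $Y_0$ have finite fourth moments and positive variances.

**Assumption 3.** The sets $U_n$ are regularly growing.

**Assumption 4.** The field $\tilde{\boldsymbol T}_s=[\tilde X_s^2,\tilde Y_s^2,\tilde X_s\tilde Y_s]'$ is $(BL,\theta)$. Both $\tilde X$ and $\tilde Y$ have summable covariance.

**Assumption 4\*.** The field $\tilde X\tilde Y$ is $(BL,\theta)$. Both $\tilde X$ and $\tilde Y$ have summable covariance, and their squares have vanishing covariance.

## 3 Asymptotic normality of the sample correlation

Define
$$
\ell(x,y)=xy-\frac\rho2(x^2+y^2),\qquad L_s=\ell(\tilde X_s,\tilde Y_s).
$$
The function $\ell$ is the classical influence function of the correlation (Devlin et al., 1975). Both theorems below follow by applying Proposition 1 to the centered field $L$. They are proved in Appendix A.2.

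### 3.1 General correlation

**Theorem 1** (Qin et al., 2026, Theorem 1). *Under Assumptions 1–4,*
$$
\sqrt{|U_n|}\,(\hat\rho-\rho)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\sum_{k\in\mathbb Z^d}h_k,\qquad h_k=\operatorname{Cov}(L_0,L_k).
$$
*The series converges absolutely, and*
$$
\begin{aligned}
h_k={}&\frac{\rho^2}{4}E\big[(\tilde X_0^2+\tilde Y_0^2)(\tilde X_k^2+\tilde Y_k^2)\big]
-\frac\rho2E\big[(\tilde X_0\tilde X_k+\tilde Y_0\tilde Y_k)(\tilde X_0\tilde Y_k+\tilde X_k\tilde Y_0)\big]\\
&+E\big[\tilde X_0\tilde X_k\tilde Y_0\tilde Y_k\big].
\end{aligned}\tag{3}
$$

The cases $|\rho|=1$ and $\sigma^2=0$ are included, with $\mathcal N(0,0)$ the point mass at $0$.

**Remark 1** (Arbitrary domains). The proof uses the boundary condition in Assumption 3 only through the last sentence of Proposition 1. It therefore gives the limit $\mathcal N(0,\tau^2)$ for any finite sets with $|U_n|\to\infty$ and $|U_n|^{-1}\sum_{s,t\in U_n}h_{t-s}\to\tau^2$. For example, the strips $\{1\}\times\{1,\dots,n\}$ in $\mathbb Z^2$ are not regularly growing, and they give $\tau^2=\sum_{j\in\mathbb Z}h_{(0,j)}$.

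### 3.2 Zero correlation under weaker conditions

**Theorem 2** (Qin et al., 2026, Theorem 2). *Suppose that $\rho=0$. Then Theorem 1 remains true with Assumption 4\* in place of Assumption 4, and $h_k=E[\tilde X_0\tilde X_k\tilde Y_0\tilde Y_k]$.*

## 4 Discussion

Beyond elementary inequalities, the proof relies only on dominated convergence, Lévy's continuity theorem and Slutsky's lemma. The table compares it with the earlier proof, including the CLT on which that proof rests. Both proofs need the elementary facts on summability and on the limiting variance.

| Step in the earlier proof | Counterpart here |
|---|---|
| Approximate the domain by separated blocks and bound the remainder | Not needed |
| Factorize the characteristic function over blocks and apply the CLT for independent variables | Sum the one-point estimate and integrate |
| Recheck the CLT when some $\theta_r$ are infinite | Not needed |
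| Cramér–Wold device and delta method | Identity (6) |

Compared with Bolthausen's scheme, the proof needs no preliminary reduction to bounded fields, no growing radius and no fourfold covariance sum.

Inequality (2) is used only when $I$ has one or two points, and the two-point case cannot be dropped. To see this, let $e_s$, $s\in\mathbb Z$, be i.i.d. standard normal. Toss one independent fair coin to choose between the fields $V_s=e_s$ and $V_s=(e_s+e_{s+1})/\sqrt2$. Then $V_0$ is independent of $(V_s)_{|s|\ge2}$, but the normalized partial sums converge to an equal mixture of $\mathcal N(0,1)$ and $\mathcal N(0,2)$.

We have not considered rates of convergence, or the consistency of the variance estimators of Qin et al. (2026), which they leave open.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 1.** For real Lipschitz $f$ and $g$, the variables $f(V_I)$ and $g(V_J)$ are square-integrable. Apply (2) to $c_M\circ f$ and $c_M\circ g$, and let $M\to\infty$ by dominated convergence. For complex $g$, apply the real case to $\operatorname{Re}(\omega g)$, where $|\omega|=1$ and $\omega\operatorname{Cov}(f(V_I),g(V_J))\ge0$.

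Now fix $r$ with $\theta_r<\infty$ and a finite set $J\subset\{k:\|k\|_\infty\ge r\}$. Then
$$
\sum_{k\in J}|\gamma_k|=\operatorname{Cov}\Big(V_0,\sum_{k\in J}\operatorname{sgn}(\gamma_k)V_k\Big)\le\theta_r .
$$
Since $J$ is arbitrary and only finitely many $k$ have $\|k\|_\infty<r$, the covariance is summable. ∎

**Proof of Lemma 2.** Fix $r$ with $\theta_r<\infty$, and let $I=\{0,k\}$. Write $S_A=D+F$, where $D$ sums over the points of $A$ at distance less than $r$ from $I$, and $F$ sums over the rest. Then $E|D|\le2(2r)^dE|V_0|$ for every $A$.

The variable $\xi=c_M(V_0)c_M(V_k)$ is a $2M$-Lipschitz function of $V_I$, bounded by $M^2$. Replace $V_0V_k$ by $\xi$, then replace $S_A$ by $F$ using $|e^{iuS_A}-e^{iuF}|\le|uD|$, and finally apply (2) to $\operatorname{Cov}(\xi,e^{iuF})$. These three steps give
$$
|\operatorname{Cov}(V_0V_k,e^{iuS_A})|\le2E|V_0V_k-\xi|+2M^2|u|\,E|D|+4M|u|\,\theta_r .
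$$
The last two terms tend to $0$ as $u\to0$, uniformly in $A$. The first depends on neither $u$ nor $A$, and tends to $0$ as $M\to\infty$ because $V_0V_k$ is integrable. ∎

**Proof of Lemma 3.** Fix $r$ with $\theta_r<\infty$. Write $S_A=D+F$, where $D$ now sums over the $k\in A$ with $\|k\|_\infty<r$. As $A$ varies, $D$ ranges over a finite collection of random variables. Since $e^{iuS_A}=e^{iuF}+(1-e^{-iuD})e^{iuS_A}$,
$$
\begin{aligned}
R_A(u)={}&\frac{E[V_0e^{iuF}]}{iu}-E[V_0F]\,\varphi_A(u)\\
&+E\Big[V_0\Big(\frac{1-e^{-iuD}}{iu}-D\Big)e^{iuS_A}\Big]+\operatorname{Cov}(V_0D,e^{iuS_A}).
\end{aligned}
$$
As $V_0$ is centered, Lemma 1 with $I=\{0\}$ bounds each of the first two terms by $\theta_r$ in modulus.

In the third term, the modulus of the integrand depends on $A$ only through $D$. It is at most $2|V_0D|$ and tends to $0$ with $u$. By dominated convergence, this term tends to $0$ uniformly in $A$. So does the fourth, by Lemma 2 applied to each $k$ with $\|k\|_\infty<r$.

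Hence $\limsup_{u\to0}\sup_A|R_A(u)|\le2\theta_r$. Let $r\to\infty$. ∎

**Proof of Proposition 1.** Write $U=U_n$, $\varphi=\varphi_U$ and $v=\operatorname{Var}(S_U)=\sum_{s\in U}E[V_sS_U]$. By stationarity, $(V_s,S_U)$ has the same law as $(V_0,S_{U-s})$. Since $\varphi'(u)=i\sum_{s\in U}E[V_se^{iuS_U}]$, for $u\neq0$ we have
$$
\varphi'(u)+vu\,\varphi(u)=-u\sum_{s\in U}R_{U-s}(u).\tag{4}
$$
Let $\varepsilon(u)=\sup_{0<|w|\le|u|}\sup_A|R_A(w)|$, which tends to $0$ with $u$ by Lemma 3. Integrating the derivative of $e^{vw^2/2}\varphi(w)$ and using (4) gives
$$
\big|\varphi(u)-e^{-vu^2/2}\big|
=\Big|\int_0^ue^{-v(u^2-w^2)/2}\{\varphi'(w)+vw\,\varphi(w)\}\,dw\Big|
\le\tfrac12Nu^2\varepsilon(u).\tag{5}
$$
Take $u=t/\sqrt N$ with $t\ne0$ fixed. The right side of (5) tends to $0$ and $v/N\to\tau^2$, so $\varphi(t/\sqrt N)\to e^{-\tau^2t^2/2}$. Lévy's continuity theorem proves the first claim.

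For the second claim, note that
$$
\frac vN=\sum_{k\in\mathbb Z^d}\gamma_k\,\frac{|\{s\in U:s+k\in U\}|}{N}.
$$
If $s\in U$ and $s+k\notin U$, a path from $s$ to $s+k$ with $\|k\|_\infty$ steps of sup-norm one meets $\delta U$. There are therefore at most $(2\|k\|_\infty+1)^d|\delta U|$ such points $s$. Under regular growth, each fraction in the sum thus tends to $1$. Lemma 1 and dominated convergence give $v/N\to\sum_k\gamma_k$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Standardizing does not change $\hat\rho$, so assume $X=\tilde X$ and $Y=\tilde Y$. Each of $X_s^2$, $Y_s^2$ and $L_s$ is a linear combination of the coordinates of $\tilde{\boldsymbol T}_s$ with coefficients in $[-1,1]$. Such a map does not increase $\ell^1$-distances, so all three fields inherit (2). They are strictly stationary and square-integrable, so Lemma 1, applied after centering, shows that they have summable covariance. In particular, $\sum_k|h_k|<\infty$.

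Let $a,b\ge0$ be the sample standard deviations, so that $a^2=\overline{X^2}-\bar X^2$ and $b^2=\overline{Y^2}-\bar Y^2$. We have $ab\hat\rho=\overline{XY}-\bar X\bar Y$, both sides being $0$ if $ab=0$. Using $2ab=a^2+b^2-(a-b)^2$, we obtain the exact identity
$$
ab\,(\hat\rho-\rho)=\bar L-\ell(\bar X,\bar Y)+\frac\rho2(a-b)^2.\tag{6}
$$

By (1), each of $\bar X$, $\bar Y$, $a^2-1$ and $b^2-1$ is $O_p(N^{-1/2})$. So are $a-1$ and $b-1$, because $|x-1|\le|x^2-1|$ for $x\ge0$. Hence $ab\to1$ in probability, and the last two terms of (6) are $O_p(N^{-1})$.

Since $EL_0=0$, Proposition 1 gives $\sqrt N\,\bar L\xrightarrow{d}\mathcal N(0,\sigma^2)$. By (6) and Slutsky's lemma, $\sqrt N(\hat\rho-\rho)$ has the same limit. Multiplying out $h_k=E[L_0L_k]$ gives (3). ∎

**Proof of Theorem 2.** With the same notation, $L=XY$ and (6) reads $ab\hat\rho=\bar L-\bar X\bar Y$. By (1), $\bar X$ and $\bar Y$ are $O_p(N^{-1/2})$. For $V=X^2$ or $V=Y^2$ and any $r$,
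$$
\operatorname{Var}(\bar V)\le\frac{(2r)^d\gamma_0}{N}+\sup_{\|k\|_\infty\ge r}|\gamma_k| .
$$
Letting $n\to\infty$ and then $r\to\infty$ shows that $\operatorname{Var}(\bar V)\to0$, so $ab\to1$ in probability. Lemma 1 and Proposition 1 apply to $L$ by Assumptions 1, 2 and 4\*, and Slutsky's lemma completes the proof. ∎
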